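# A Short Proof of Exact Edge Recovery under Small Noise for Alternating Signals and Nested Square Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Coleman, Li and Mariano showed that discrete total variation minimization, with a suitable parameter, recovers the edges of piecewise constant signals and of concentric square images exactly, provided that the noise is small and the regions are alternately maxima and minima. We give a short proof. One explicit vector field yields a lower bound for the total variation, and optimality, uniqueness and stability under noise then follow together from the Cauchy–Schwarz inequality. For concentric squares the proof does not need the alternation hypothesis. It also corrects their noise free formula for concentric squares that do not alternate.

## 1 Introduction

Total variation minimization, introduced by Rudin, Osher and Fatemi [9], can remove noise from an image without blurring its edges. Strong and Chan [12] explained this through exact solutions of continuous problems. Coleman, Li and Mariano [3] treated a discrete problem, which they call *Image Simplification*. Their main result [3, Corollary 1] concerns piecewise constant signals and images of nested squares whose regions are alternately maxima and minima. It says that for small noise there is an interval of parameter values on which the solution has exactly the edges of the clean data.

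The proof in [3] verifies the Karush–Kuhn–Tucker conditions. Multipliers are constructed separately for signals, for the central square, for the interior rings and for the outer ring, with the rings divided into corner blocks and side strips. Uniqueness comes from an analysis of directional derivatives. Noise is handled by correcting the multipliers with a pseudoinverse, and a continuity and injectivity argument produces the interval of parameters.

Later work has mostly considered the penalized form of the problem. Vaiter, Peyré, Dossal and Fadili [13] prove a general stability theorem, whose solution formula has the form of (5) below. Its hypothesis amounts to the existence of multipliers lying strictly between $-1$ and $1$ away from the edges. They verify this for alternating signals, which are also treated by Sardy and Monajemi [10]. To apply the theorem to nested squares, one must still construct the multipliers.

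There are also results for arbitrary graphs. Sharpnack, Singh and Rinaldo [11] give conditions for edge recovery, and Chatterjee and Ghoshal [2] express each pixel of the solution as a minmax over pairs of vertex sets. For a given image it remains to check the conditions or evaluate the minmax. We are not aware of a proof of the discrete nested square result other than the one in [3].

We derive the result from a single inequality, (7) below. Its multipliers are the fluxes of one continuous vector field through the sides of the pixels. The same formula covers signals and images, and the divergence theorem checks all pixels at once, so corners, strips and types of ring never have to be distinguished. The slack in the inequality absorbs the noise. No separate uniqueness argument, correction of multipliers or continuity argument is needed.

The ingredients have precedents. Our field is the square analogue of the radial fields used for discs and annuli in the continuous theory; see [1] and [6, Theorem 3.5]. That squares play the role of discs for the $\ell_1$ total variation is known from [4]. In one dimension the field reduces to the linear interpolation used in [3]. Taking fluxes through pixel sides is the Raviart–Thomas interpolation [8], and Kirisits, Setterqvist and Scherzer [7] use the same averaging principle for total variation. Using strict multipliers to control errors is standard in $\ell_1$ recovery [5, 13]. What we contribute is the short argument that combines these ideas. It uses no theorem from these papers.

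Section 2 states the results and compares them with those of [3]. Section 3 contains concluding remarks, and the proofs are in the appendix.

## 2 Exact Solutions for Image Simplification

Given data $y$ and a parameter $\sigma$, the Image Simplification problem is

$$\min_x \|Bx\|_1 \quad \text{s.t.} \quad \|x-y\|_2\le\sigma. \tag{1}$$

The matrix $B$ has one row for each pair $e=(q,q')$ of horizontally or vertically adjacent pixels, and $(Bx)_e=x(q')-x(q)$.

We consider the two classes of data in [3]. Let $S_1\subsetneq\dots\subsetneq S_N$ be nonempty sets of pixels, where $N\ge2$ and $S_N$ is the whole domain. For a *signal* the $S_i$ are initial segments of a row of pixels. For an *image of nested squares* they are squares with a common center. Put $S_0=\emptyset$ and $a_i=|S_i|$. The *regions* $R_i=S_i\setminus S_{i-1}$ are connected, and only consecutive regions touch. The number of adjacent pairs joining $R_i$ to $R_{i+1}$ is $\ell(a_i)$, where

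$$\ell(a)=1 \ \text{ for signals},\qquad \ell(a)=4\sqrt a\ \text{ for images}.$$

The clean data $x_0$ takes a constant value $c_i$ on $R_i$, and its smallest jump is $h=\min_i|c_i-c_{i+1}|>0$. A region is *extreme* if it lies above all of its neighboring regions or below all of them. We say that $x$ *has the edges of* $x_0$ if $\operatorname{sgn}(Bx)=\operatorname{sgn}(Bx_0)$, where $\operatorname{sgn}(0)=0$. Equivalently, $x$ is constant on each region and jumps in the same directions as $x_0$.

On such vectors the total variation is linear. Set $f_0=f_N=0$ and $f_i=\operatorname{sgn}(c_i-c_{i+1})\,\ell(a_i)$ for $0<i<N$, and define

$$v=\frac{f_i-f_{i-1}}{a_i-a_{i-1}}\quad\text{on } R_i. \tag{2}$$

Note that $v\neq0$, since $f_1\ne0$. If $x$ has the edges of $x_0$, then summation by parts gives

$$\|Bx\|_1=\sum_{i=1}^{N-1}f_i\,\bigl(x(R_i)-x(R_{i+1})\bigr)=v^Tx. \tag{3}$$

This suggests that the best way to lower the total variation is to move in the direction $-v$. The first theorem confirms it.

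**Theorem 1 (Noise Free Data)** *Let $x_0$ be a piecewise constant signal or an image of nested squares, let $\sigma>0$, and set $x_*=x_0-\sigma v/\|v\|_2$. Suppose that $x_*$ has the edges of $x_0$, as it does for all sufficiently small $\sigma$. Then $x_*$ is the unique solution of (1) with $y=x_0$.*

To compare this with [3, Theorems 1 and 2], let $\alpha_i=|R_i|$ and let $\beta_i$ count the adjacent pairs joining $R_i$ to other regions. Then $v=\beta_i/\alpha_i$ on a maximum and $v=-\beta_i/\alpha_i$ on a minimum, while $v=0$ on the remaining regions of a signal. For all signals, and for images whose regions are all extreme, we therefore obtain the formulas of [3]. Their factor $1/(2|\lambda_1|)$ is our $\sigma/\|v\|_2$.

For a ring that is not extreme, [3, Theorem 2] asserts that the shift is zero. This is incorrect. The two boundaries of the ring have different lengths, so $v\ne0$ there. For example, take squares of sides $1,3,5$ with values $2,1,0$. The regions have areas $1,8,16$, and $v$ takes the values $4,1,-3/4$. For small $\sigma$, the vector proposed in [3] has total variation $16-5\sigma$, whereas the feasible vector $x_*$ has total variation $16-\sqrt{33}\,\sigma$. Theorem 1 is the corrected statement. The error does not affect [3, Corollary 1], where every region is assumed to be extreme.

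We now add noise. Let $P$ be the orthogonal projection that replaces a vector by its mean on each region.

**Theorem 2 (Exact Edge Recovery)** *Let $x_0$ be any image of nested squares, or a piecewise constant signal whose regions are all extreme. There is a constant $\gamma>0$, depending only on the regions and the directions of the jumps, with the following property. If the noise $n$ and the number $t$ satisfy*

$$\frac{\|n\|_1}{\gamma}<t<\frac{h/2-\|n\|_\infty}{\|v\|_\infty}, \tag{4}$$

*then*

$$x_*=x_0+Pn-tv \tag{5}$$

*has the edges of $x_0$ and is the unique solution of (1) for*

$$y=x_0+n,\qquad \sigma=\sqrt{t^2\|v\|_2^2+\|n-Pn\|_2^2}. \tag{6}$$

*In particular, for every sufficiently small $n$ there is a nonempty open interval of values of $\sigma$ on which the edges and their directions are recovered exactly.*

Theorem 2 contains [3, Corollary 1] and removes its extremality hypothesis for images. For signals that hypothesis cannot be dropped in general [10, 13].

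The remaining theorem of [3] is a perturbation result for arbitrary matrices. We do not need it for Theorem 2, but it follows by the same argument. The multiplier $\mu$ below is $-2\lambda_1$ in the notation of [3, Theorem 3].

**Theorem 3 (General Matrices)** *Let $B$ be any matrix and $x_0$ any vector. Let $\bar x$ solve (1) with $y=x_0$ and $\sigma>0$, and put $\mathcal A=\{e \mid (B\bar x)_e=0\}$. Suppose that there are Lagrange multipliers $\mu\ge0$ and $\lambda$ with*

$$B^T\lambda=\mu(x_0-\bar x),\qquad \mu\,(\sigma-\|\bar x-x_0\|_2)=0,$$

*where $\lambda_e=\operatorname{sgn}(B\bar x)_e$ for $e\notin\mathcal A$ and $|\lambda_e|<1$ for $e\in\mathcal A$. Then for every sufficiently small $n$ there is a $\tilde\sigma>0$ such that each solution $x_*$ of (1) with data $x_0+n$ and parameter $\tilde\sigma$ satisfies $\operatorname{sgn}(Bx_*)=\operatorname{sgn}(B\bar x)$.*

## 3 Concluding Remarks

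For the two classes of data considered here, the geometry comes down to one picture. Plot the signed boundary size $f_i$ against the enclosed area $a_i$, and join the points by line segments. The slopes give the shifts of the regions. The noise free solution is optimal because the segments stay between $-\ell$ and $\ell$, and its edges survive small noise when the segments touch these bounds only at their endpoints.

For signals $\ell$ is constant, so a staircase produces a segment that runs along a bound. For squares $\ell$ is strictly concave, so this cannot happen. This is why alternation matters for signals and not for nested squares.

## 4 Appendix: proofs

The first lemma contains all of the optimization, and the second contains all of the geometry.

**Lemma 1 (Optimality)** *Let $B$ be any matrix, $P$ an orthogonal projection, $v$ a vector and $\gamma\ge0$, and suppose that*

$$\|Bx\|_1\ \ge\ v^Tx+\gamma\|x-Px\|_\infty\quad\text{for all }x. \tag{7}$$

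*Let $t>0$ and $\|n\|_1\le\gamma t$. If $x_*=x_0+Pn-tv$ satisfies $Px_*=x_*$ and $\|Bx_*\|_1=v^Tx_*$, then $x_*$ is the unique solution of (1) for $y=x_0+n$ and $\sigma=\|tv+n-Pn\|_2$.*

**Proof:** Put $u=y-x_*=tv+n-Pn$. For every $x$,

$$u^Tx=t\,v^Tx+n^T(x-Px)\le t\,v^Tx+\gamma t\,\|x-Px\|_\infty\le t\|Bx\|_1,$$

and equality holds at $x_*$. By the Cauchy–Schwarz inequality, $x_*=y-u$ is the only minimizer of $u^Tx$ on the ball $\|x-y\|_2\le\|u\|_2$. Hence every other feasible $x$ satisfies $t\|Bx\|_1\ge u^Tx>u^Tx_*=t\|Bx_*\|_1$. ■

**Lemma 2 (Lower Bound)** *For a piecewise constant signal or an image of nested squares, with $B$, $v$ and $P$ as in Section 2, inequality (7) holds with $\gamma=0$. For images, and for signals whose regions are all extreme, it holds with some $\gamma>0$ depending only on the regions and the directions of the jumps.*

**Proof:** Let $F$ be the piecewise linear interpolant of the points $(a_i,f_i)$, $0\le i\le N$. Since $|f_i|\le\ell(a_i)$ and $\ell$ is concave,

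$$|F(a)|\le\ell(a)\quad\text{for }0\le a\le a_N. \tag{8}$$

In the two cases where we claim $\gamma>0$, this inequality is strict on every open interval $(a_{i-1},a_i)$. For images the reason is that $\ell$ is strictly concave. For signals it is that $f_{i-1}\ne f_i$ when $R_i$ is extreme.

Let $d\in\{1,2\}$ be the dimension, and regard the pixels as unit intervals or unit squares. Place the origin at the left end of the signal or at the center of the image. Put $V(p)=p$ if $d=1$ and $V(p)=4\|p\|_\infty^2$ if $d=2$, so that $S_i$ is the part of the domain where $V\le a_i$. Define

$$z(p)=F(V(p))\,\frac{p}{d\,V(p)},\qquad z(0)=0.$$

This field is linear on $S_1$ and Lipschitz on the whole domain, and it vanishes on the boundary of the domain. Euler's identity $p\cdot\nabla V=d\,V$ gives $\operatorname{div}(p/V)=0$ almost everywhere. Consequently

$$\operatorname{div}z=F'(V)=v\quad\text{almost everywhere},\qquad \|z(p)\|_\infty=\frac{|F(V(p))|}{\ell(V(p))}\le1\quad\text{for } p\ne0.$$

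For an adjacent pair $e=(q,q')$, let $\lambda_e$ be the flux of $z$ from $q'$ into $q$ through their common side, which is a single point if $d=1$. The entry of $B^T\lambda$ at a pixel is the total flux out of that pixel, so the divergence theorem gives $B^T\lambda=v$. Up to sign, $\lambda_e$ is the mean of one component of $z$ over the side, so $|\lambda_e|\le1$.

Let $\mathcal A$ be the set of pairs that lie within a single region, and put $\gamma=1-\max_{e\in\mathcal A}|\lambda_e|\ge0$, with $\gamma=1$ if $\mathcal A$ is empty. For a pair within $R_i$, the midpoint of the common side satisfies $a_{i-1}<V<a_i$. Since $z$ is continuous, strictness in (8) therefore gives $\gamma>0$. Finally,

$$\|Bx\|_1-v^Tx=\sum_e\Bigl(|(Bx)_e|-\lambda_e(Bx)_e\Bigr)\ \ge\ \gamma\sum_{e\in\mathcal A}|(Bx)_e|. \tag{9}$$

The regions are connected, so the last sum bounds the difference between any two values of $x$ in one region. It is therefore at least $\|x-Px\|_\infty$. ■

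**Proof of Theorems 1 and 2:** Lemma 2 provides (7). A vector $x_*$ with the edges of $x_0$ satisfies $Px_*=x_*$ and, by (3), $\|Bx_*\|_1=v^Tx_*$. Theorem 1 is thus Lemma 1 with $n=0$ and $t=\sigma/\|v\|_2$.

Under (4), passing from $x_0$ to the vector (5) changes each jump by at most $2(\|n\|_\infty+t\|v\|_\infty)<h$. So $x_*$ has the edges of $x_0$, and Lemma 1 applies again. Its value of $\sigma$ agrees with (6) because $v=Pv$ is orthogonal to $n-Pn$. For small $n$, (4) describes a nonempty open interval of positive $t$, and (6) maps it onto an open interval of $\sigma$. ■

**Proof of Theorem 3:** Put $v=B^T\lambda$, and let $P$ be the orthogonal projection onto $K=\{x \mid (Bx)_e=0\text{ for all }e\in\mathcal A\}$. The calculation (9) holds with a positive constant. Its last sum depends only on $x-Px$ and is a norm on $K^\perp$, so (7) holds for some $\gamma>0$.

If $\mu>0$, take $t=1/\mu$. Then $x_*=x_0+Pn-tv=\bar x+Pn$ lies in $K$. For small $n$ we have $\|n\|_1\le\gamma t$ and $\operatorname{sgn}(Bx_*)=\operatorname{sgn}(B\bar x)$, and hence $\|Bx_*\|_1=\lambda^TBx_*=v^Tx_*$. By Lemma 1, $x_*$ is the unique solution for $\tilde\sigma=\|x_0-\bar x+n-Pn\|_2\ge\sigma-\|n\|_2>0$.

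If $\mu=0$, then $\|B\bar x\|_1=\lambda^TB\bar x=0$. With $\tilde\sigma=\sigma+\|n\|_2$ the vector $\bar x$ remains feasible, so every solution satisfies $Bx_*=0=B\bar x$. ■

## References

[1] G. Bellettini, V. Caselles, and M. Novaga. The total variation flow in $\mathbb R^N$. *Journal of Differential Equations*, 184(2):475–525, 2002.

[2] S. Chatterjee and D. Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287, 2026.

[3] T. F. Coleman, Y. Li, and A. Mariano. Segmentation of pulmonary nodule images using total variation minimization. Cornell University, September 1998.

[4] S. Esedoḡlu and S. J. Osher. Decomposition of images by the anisotropic Rudin–Osher–Fatemi model. *Communications on Pure and Applied Mathematics*, 57:1609–1626, 2004.

[5] J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Transactions on Information Theory*, 50(6):1341–1344, 2004.

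[6] Y. Giga, H. Kuroda, and M. Łasica. A few topics on total variation flows. arXiv:2401.17179, 2024.

[7] C. Kirisits, E. Setterqvist, and O. Scherzer. Preservation of piecewise constancy under TV regularization with rectilinear anisotropy. arXiv:1911.11454, 2019.

[8] P.-A. Raviart and J.-M. Thomas. A mixed finite element method for 2nd order elliptic problems. In *Mathematical Aspects of Finite Element Methods*, volume 606 of *Lecture Notes in Mathematics*, pages 292–315. Springer, 1977.

[9] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[10] S. Sardy and H. Monajemi. Threshold selection for total variation denoising. arXiv:1605.01438, 2016.

[11] J. Sharpnack, A. Singh, and A. Rinaldo. Sparsistency of the edge lasso over graphs. In *Proceedings of AISTATS*, PMLR 22, pages 1028–1036, 2012.

[12] D. M. Strong and T. F. Chan. Exact solutions to the total variation regularization problem. CAM Report 96–41, UCLA, 1996.

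[13] S. Vaiter, G. Peyré, C. Dossal, and J. Fadili. Robust sparse analysis regularization. arXiv:1109.6222, 2011.
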